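# Hyperparameter Learning for Conditional Kernel Mean Embeddings with Arbitrary Targets: Risk Bounds beyond Rademacher Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional kernel mean embeddings represent conditional distributions by vectors in a reproducing kernel Hilbert space, and their accuracy depends on kernel and regularization hyperparameters. For categorical targets, Hsu, Nock and Ramos bound a cross entropy risk by the training loss plus a penalty $4e\,r(\theta,\lambda)$, and leave arbitrary targets open. We prove a two-sided bound with penalty $4L\,r(\theta,\lambda)/\sqrt n$ for arbitrary targets and any bounded $L$-Lipschitz loss. It holds simultaneously over a kernel family and over all $\lambda\ge0$, and the size of the family enters only through an additive term. The dimension of the target space does not appear. Uniform convergence over a norm ball cannot give such a result, since with $m$ classes it must pay order $r\sqrt{m/n}$. We show instead that, for the fitted embedding, one distance loss controls the generalization gap of all other Lipschitz losses. The penalty is optimal within a factor of four, and the additive term is optimal up to logarithms.

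## 1 Introduction

A conditional mean embedding (CME) summarizes the distribution of a target given an input by one vector in a reproducing kernel Hilbert space (RKHS), estimated by solving a linear system (Song et al., 2009). This vector is often processed further. It may be projected onto the set of valid distributions, or used to choose among many structured predictions (Ciliberto et al., 2016). The loss of interest then depends on the whole vector.

The embedding depends on kernel hyperparameters $\theta$ and a regularization hyperparameter $\lambda$. Hsu et al. (2018) propose to learn them by penalizing the training loss with a rescaled Hilbert-Schmidt norm $r(\theta,\lambda)$ of the embedding operator. Their main result, Theorem 4, concerns categorical targets and the clipped cross entropy $\mathcal L_\epsilon(y,v)=-\log[v_y]_\epsilon^1$, where $[\cdot]_a^b$ denotes clipping to $[a,b]$. For $\epsilon<1/e$ it states that, with probability $1-\beta$, all hyperparameters satisfy

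$$\mathbb E\,\mathcal L_{1/e}(Y,f_{\theta,\lambda}(X))\le\frac1n\sum_{i=1}^n\mathcal L_\epsilon(Y_i,f_{\theta,\lambda}(X_i))+4e\,r(\theta,\lambda)+\sqrt{\frac8n\log\frac2\beta}.\tag{1}$$

This inequality never restricts the risk. Its left side is at most $1$, and every coordinate of $f_{\theta,\lambda}(x)$ is at most $r$. If $r\le1/e$, the training loss is at least $1$, and otherwise the penalty exceeds $4$.

For a loss that reads a single coordinate, known margin arguments supply the missing factor $n^{-1/2}$. For a general Lipschitz loss of the whole vector they do so only at the price of a factor $\sqrt m$, where $m$ is the dimension of the target RKHS. For continuous targets, $m$ is usually infinite.

Does $r(\theta,\lambda)$ nevertheless control generalization for arbitrary targets, as Hsu et al. suggest in their conclusion? We prove that it does. Specifically, we (1) show that the generalization gap of a fitted CME under any bounded Lipschitz loss is controlled by its gap under the RKHS distance, (2) deduce a risk bound with penalty $4L\,r(\theta,\lambda)/\sqrt n$ that is uniform over hyperparameters and free of $m$, and (3) show that this penalty has the optimal order and cannot be obtained from the norm constraint alone.

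## 2 Background and Related Work

### 2.1 Conditional Mean Embeddings

Let $z_i=(x_i,y_i)$, $i\in\mathbb N_n:=\{1,\dots,n\}$, be iid with law $P$ on $\mathcal X\times\mathcal Y$, and let $P_n$ be their empirical law. We write $Pg$ for $\int g\,dP$. Throughout, $n\ge8$, and $C$ denotes a universal constant whose value may change. All Hilbert spaces are separable, and we make the usual measurability assumptions on kernels, losses and suprema. Operator norms are Hilbert-Schmidt norms unless marked $\mathrm{op}$.

The output kernel $l$ has RKHS $\mathcal H_l$ and features $\psi(y)=l(y,\cdot)$, normalized so that $\|\psi(y)\|\le1$. The input kernels $k_\theta$, $\theta\in\Theta$, have features $\phi_\theta$. We fix numbers $\alpha(\theta)>0$ with $\sup_xk_\theta(x,x)\le\alpha^2(\theta)$.

Let $K_\theta$ and $G$ be the input and output Gram matrices, and let $\Phi_\theta$ and $\Psi$ have the training features as columns. The empirical CME is

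$$f_{\theta,\lambda}(x)=W_{\theta,\lambda}\phi_\theta(x),\qquad W_{\theta,\lambda}=\Psi(K_\theta+n\lambda I)^{-1}\Phi_\theta^T.$$

It solves a vector-valued ridge regression problem (Grünewälder et al., 2012). At $\lambda=0$ we use the pseudoinverse. Its complexity is

$$r(\theta,\lambda):=\alpha(\theta)\|W_{\theta,\lambda}\|=\alpha(\theta)\sqrt{\operatorname{trace}\big(G(K_\theta+n\lambda I)^{-1}K_\theta(K_\theta+n\lambda I)^{-1}\big)}.$$

With the Kronecker delta kernel on $\mathcal Y=\mathbb N_m$ and the smallest choice of $\alpha$, this is the quantity in (1).

### 2.2 Hyperparameter Learning

For binary margin classifiers and a kernel family of pseudo-dimension $d$, Srebro and Ben-David (2006) bound the estimation error by $\tilde O(\sqrt{(r^2+d)/n})$, with $r$ the inverse margin. Applied to the product kernels $k_\theta l$, their argument already gives this order for the single-coordinate loss in (1). Ying and Campbell (2009) and Cortes et al. (2010) give Rademacher bounds in which the complexity of the family multiplies $r$. For a fixed kernel, Larsen and Schalburg (2025) determine the optimal binary margin bound. All of these concern scalar scores.

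For infinite-dimensional targets, Li et al. (2022) obtain optimal estimation rates with a fixed kernel, under smoothness assumptions and a prescribed schedule for $\lambda$. We make no assumption on $P$ and allow both $\theta$ and $\lambda$ to depend on the data.

### 2.3 Rademacher Complexity and Stability

The closest earlier result for general losses is the vector contraction inequality of Maurer (2016). For a fixed kernel, $m$ outputs and a loss that is $L$-Lipschitz in the Euclidean norm, it yields a penalty of order $Lr\sqrt{m/n}$. The dependence on $m$ becomes logarithmic under the stronger assumption of Lipschitz continuity in the maximum norm (Lei et al., 2019). In general, norm constraints do not ensure dimension-free uniform convergence (Shalev-Shwartz et al., 2010; Feldman, 2016). Magen and Shamir (2023) prove related lower bounds for matrix predictors.

Stability avoids the dimension. An algorithm with uniform stability $\gamma$ and loss in $[0,1]$ has gap $O(\gamma\log(1/\beta)+\sqrt{\log(1/\beta)/n})$, by Nguyen-Cung and Nguyen (2026), who removed a logarithm from the bound of Bousquet et al. (2020). For ridge regression, however, the worst-case $\gamma$ is of constant order once $\lambda\le\alpha^2/n$. A union bound over hyperparameters also multiplies $\gamma$ by the entropy of the family. Celisse and Guedj (2016) and Abou-Moustafa and Szepesvári (2019) give exponential leave-one-out bounds for ridge regression, with constants that grow polynomially in $1/\lambda$. None of these bounds is expressed through the fitted norm $r$.

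## 3 Lipschitz Risks of Conditional Embeddings

We call $\mathcal L:\mathcal Y\times\mathcal H_l\to[0,L]$ an *$L$-regular loss* if

$$|\mathcal L(y,v)-\mathcal L(y,v')|\le L\|v-v'\|\qquad\text{for all }y,v,v'.$$

Neither convexity nor differentiability is required. Here are three examples.

- The cross entropy $\mathcal L_\epsilon$ is $(1/\epsilon)$-regular.
- Let $\Pi$ be the projection onto the closed convex hull of $\psi(\mathcal Y)$. The kernel score $\|\psi(y)-\Pi v\|^2$ is $4$-regular.
- Let actions $a$ have costs $c_a\in\mathcal H_l$ with values in $[0,1]$ and $\|c_a\|\le1$. Draw an action with density proportional to $\exp(-\eta\langle c_a,v\rangle)$ with respect to a fixed probability measure. A directional derivative of its expected cost is $-\eta$ times a covariance bounded by $1/2$. The expected cost is therefore $\max\{1,\eta/2\}$-regular, however many actions there are.

Write $\mathcal L_f(x,y)=\mathcal L(y,f(x))$ and define the generalization gap

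$$\Gamma_{\mathcal L}(f):=(P-P_n)\mathcal L_f.$$

The same sample is used to fit $f_{\theta,\lambda}$ and to compute its training loss.

Adding an observation $(x,y)$ moves the prediction of a CME at $x$ along the straight line towards $\psi(y)$. The distance to $\psi(y)$ falls by the full length of this move, and no $1$-Lipschitz loss can change by more. Our first theorem turns this observation into a comparison of generalization gaps. It uses the truncated distance

$$\mathcal D_B(y,v):=\min\{B,\|\psi(y)-v\|\}.$$

**Theorem 1 (Comparison of Generalization Gaps).** *Fix an $L$-regular loss $\mathcal L$, hyperparameters $\theta$ and $\lambda\ge\alpha^2(\theta)/n$, and $1\le t\le n/4$. Put $B=\sqrt{n/t}$. With probability at least $1-6e^{-t}$,*

$$|\Gamma_{\mathcal L}(f_{\theta,\lambda})|\le L\,\Gamma_{\mathcal D_B}(f_{\theta,\lambda})+CL\log^2n\,\sqrt{t/n}.$$

All theorems are proved in the appendices.

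## 4 Hyperparameter Learning with Dimension-Free Risk Bounds

Theorem 1 leaves one loss to analyze. A Hilbert norm is an average of absolute values of Gaussian projections, so scalar methods apply to this loss in every dimension.

**Theorem 2 (Rademacher Complexity Bound for Distance Losses).** *Let $\phi_1,\dots,\phi_n$ have norm at most $1$, let $a_1,\dots,a_n\in\mathcal H_l$, and let $\sigma_i$ be independent uniform signs. For all $B,\rho>0$,*

$$\mathbb E\sup_{\|W\|\le\rho}\frac1n\sum_{i=1}^n\sigma_i\min\{B,\|a_i-W\phi_i\|\}\le\sqrt{\frac\pi2}\,\frac{\rho}{\sqrt n}.$$

Combining the two theorems gives a risk bound for one choice of hyperparameters.

**Theorem 3 (Expected Risk Bound for Fixed Hyperparameters).** *In the setting of Theorem 1, with probability at least $1-4ne^{-t}$,*

$$|\Gamma_{\mathcal L}(f_{\theta,\lambda})|\le\sqrt{2\pi}\,L\,\frac{r(\theta,\lambda)}{\sqrt n}+CL\log^2n\,\sqrt{t/n}.$$

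To learn the hyperparameters, we must let them vary and remove the lower limit on $\lambda$. We measure the kernel family by a covering number. Let $\mathcal N_n$ be the least integer such that, for every set of at most $n^2$ inputs, there is $\Theta_0\subseteq\Theta$ of size at most $\mathcal N_n$ with the following property: each normalized kernel $k_\theta/\alpha^2(\theta)$ is within $n^{-5}$, on all pairs of these inputs, of a normalized kernel indexed by $\Theta_0$. Our main result is the following.

**Theorem 4 (Expected Risk Bound for Learned Hyperparameters).** *Fix any distribution $P$, any $L$-regular loss $\mathcal L$ and any $\beta\in(0,1)$. With probability at least $1-\beta$, simultaneously for all $\theta\in\Theta$ and all $\lambda\ge0$,*

$$\left|\mathbb E\,\mathcal L(Y,f_{\theta,\lambda}(X))-\frac1n\sum_{i=1}^n\mathcal L(y_i,f_{\theta,\lambda}(x_i))\right|\le4L\,\frac{r(\theta,\lambda)}{\sqrt n}+CL\,\varepsilon_n,\tag{2}$$

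*where the expectation is over a new observation and*

$$\varepsilon_n:=\log^2n\,\sqrt{\frac{\log(n\mathcal N_n/\beta)}{n}}.$$

*For $\lambda\ge\alpha^2(\theta)/n$, the factor $4$ can be replaced by $\sqrt{2\pi}$.*

Taking $\mathcal L=\mathcal L_{1/e}$ and using $\mathcal L_{1/e}\le\mathcal L_\epsilon$ gives

$$\mathbb E\,\mathcal L_{1/e}(Y,f_{\theta,\lambda}(X))\le\frac1n\sum_{i=1}^n\mathcal L_\epsilon(y_i,f_{\theta,\lambda}(x_i))+\frac{4e\,r(\theta,\lambda)}{\sqrt n}+C\varepsilon_n.$$

Thus the penalty in (1) can be divided by $\sqrt n$. The last term now depends on the kernel family, and Section 5 shows that a bound of the form (2) requires such a dependence.

For arbitrary targets, (2) suggests the learning objective

$$q(\theta,\lambda):=\frac1n\sum_{i=1}^n\mathcal L(y_i,f_{\theta,\lambda}(x_i))+\frac{4L}{\sqrt n}\,r(\theta,\lambda).$$

It involves neither $C$ nor $\mathcal N_n$. Applying (2) in both directions shows that the embedding $\hat f$ of any minimizer of $q$ satisfies, with probability at least $1-\beta$,

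$$P\mathcal L_{\hat f}\le\inf_{\theta,\lambda}\Big\{P\mathcal L_{f_{\theta,\lambda}}+\frac{8L}{\sqrt n}\,r(\theta,\lambda)\Big\}+CL\,\varepsilon_n.$$

### 4.1 Extensions

**Kernels of finite pseudo-dimension.** Suppose the normalized kernels have pseudo-dimension $d$ as functions of pairs of inputs. On $n^2$ inputs, compare each of the $n^4$ kernel values with the multiples of $n^{-5}$ in $[-1,1]$. Sauer's lemma bounds the number of resulting patterns by $(3n^9+1)^d$. One representative per pattern forms a cover, so $\log\mathcal N_n\le10d\log n$.

Anisotropic Gaussian kernels on $\mathbb R^p$ have $d\le p$, because their normalized logarithms lie in a $p$-dimensional linear space (see Srebro and Ben-David, 2006). The inputs, length scales and amplitude may all be unbounded.

**Neural network kernels.** Suppose $\Theta$ lies in a Euclidean ball of radius $R$ in $\mathbb R^p$, and the normalized kernel is $H$-Lipschitz in $\theta$, uniformly over inputs. A volume argument gives $\log\mathcal N_n\le p\log(1+2RHn^5)$. The number of network weights therefore does not multiply $r$.

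**Several losses or output kernels.** Replacing $\beta$ by $\beta/M$ makes (2) simultaneous over $M$ pairs of an output kernel and a loss.

## 5 Examples and Lower Bounds

We examine the sharpness of Theorem 4 on three constructed problems. Each has categorical targets and $\alpha=1$.

**Theorem 5 (Lower Bounds).**

*(a) Norm balls. For integers $m\ge2$ and $d\ge1$ with $dm\le n$, there are a kernel, a distribution with $m$ classes and a $1$-regular loss such that, for $\rho=\sqrt d$,*

$$\mathbb E\sup_{\|W\|\le\rho}\Gamma_{\mathcal L}(W\phi)\ge\frac{\rho}{60}\sqrt{\frac mn}.$$

*(b) Fitted embeddings. For every $\eta\in(0,1)$, there are a kernel, a distribution and a $1$-regular loss such that, with probability at least $1-\eta$, all $\lambda\ge0$ satisfy*

$$\frac{r(\theta,\lambda)}{\sqrt n}=\frac1{1+n\lambda},\qquad\Gamma_{\mathcal L}(f_{\theta,\lambda})\ge(1-\eta)\frac{r(\theta,\lambda)}{\sqrt n}.$$

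*(c) Kernel families. For $2\le d\le n$, there are $2^d$ kernels, a distribution, a $1$-regular loss and a data-dependent $\hat\theta$ such that*

$$r(\hat\theta,0)=1,\qquad\mathbb E\,\Gamma_{\mathcal L}(f_{\hat\theta,0})\ge\tfrac17\sqrt{d/n}.$$

By part (a), inequality (2) is false for general operators of the same norm. At $m=n$ and $\rho=1$, the ball has a gap of constant order, while a fitted embedding with $r\le1$ has gap $\tilde O(n^{-1/2})$. By part (b), the factor $4$ cannot be replaced by a constant below $1$. By part (c), the additive term in (2) is needed up to logarithmic factors, even when $r=1$.

## 6 Conclusion and Future Work

The complexity measure of Hsu et al. (2018), divided by $\sqrt n$, controls each bounded Lipschitz risk of a conditional mean embedding. This holds for arbitrary targets, for learned kernels and for every amount of regularization, including none. The proof compares losses using the ridge equations, and applies Rademacher complexity only to distances.

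We have not optimized the constant $C$ and make no claim about numerical tightness at practical sample sizes. The best leading constant lies between $1$ and $4$. It also remains open whether the factor $\log^2n$ can be removed, and whether an objective computed on small batches can certify the embedding fitted to all the data.

## References

Abou-Moustafa, K. and Szepesvári, C. (2019). An exponential Efron-Stein inequality for $L_q$ stable learning rules. arXiv:1903.05457.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bousquet, O., Klochkov, Y., and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. In *COLT*.

Celisse, A. and Guedj, B. (2016). Stability revisited: new generalisation bounds for the leave-one-out. arXiv:1608.06412.

Ciliberto, C., Rosasco, L., and Rudi, A. (2016). A consistent regularization approach for structured prediction. In *NeurIPS*.

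Cortes, C., Mohri, M., and Rostamizadeh, A. (2010). Generalization bounds for learning kernels. In *ICML*.

Devroye, L. (1982). Bounds for the uniform deviation of empirical measures. *Journal of Multivariate Analysis*, 12.

Feldman, V. (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. In *NeurIPS*.

Grünewälder, S., Lever, G., Baldassarre, L., Patterson, S., Gretton, A., and Pontil, M. (2012). Conditional mean embeddings as regressors. In *ICML*.

Hsu, K., Nock, R., and Ramos, F. (2018). Hyperparameter learning for conditional kernel mean embeddings with Rademacher complexity bounds. arXiv:1809.00175.

Larsen, K. G. and Schalburg, N. (2025). Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692.

Lei, Y., Dogan, Ü., Zhou, D.-X., and Kloft, M. (2019). Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory*, 65.

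Li, Z., Meunier, D., Mollenhauer, M., and Gretton, A. (2022). Optimal rates for regularized conditional mean embedding learning. In *NeurIPS*.

Liang, R. and Barber, R. F. (2023). Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295.

Magen, R. and Shamir, O. (2023). Initialization-dependent sample complexity of linear predictors and neural networks. In *NeurIPS*.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In *ALT*.

McAllester, D. (2003). Simplified PAC-Bayesian margin bounds. In *COLT*.

Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4.

Nguyen-Cung, T. and Nguyen, B. T. (2026). Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677. See also arXiv:2608.09870.

Pogodin, R., Deka, N., Li, Y., Sutherland, D. J., Veitch, V., and Gretton, A. (2022). Efficient conditionally invariant representation learning. arXiv:2212.08645.

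Shalev-Shwartz, S., Shamir, O., Srebro, N., and Sridharan, K. (2010). Learnability, stability and uniform convergence. *Journal of Machine Learning Research*, 11.

Singh, R. (2020). Kernel methods for unobserved confounding: negative controls, proxies, and instruments. arXiv:2012.10315.

Song, L., Huang, J., Smola, A., and Fukumizu, K. (2009). Hilbert space embeddings of conditional distributions with applications to dynamical systems. In *ICML*.

Srebro, N. and Ben-David, S. (2006). Learning bounds for support vector machines with learned kernels. In *COLT*.

Srebro, N., Sridharan, K., and Tewari, A. (2010). Smoothness, low noise and fast rates. In *NeurIPS*.

Ying, Y. and Campbell, C. (2009). Generalization bounds for learning the kernel. In *COLT*.

## A Comparison Theorems

Replacing $(k_\theta,\lambda)$ by $(k_\theta/\alpha^2(\theta),\lambda/\alpha^2(\theta))$, and $\alpha$ by $1$, changes neither $f_{\theta,\lambda}$ nor $r$. We can also divide the loss by $L$. In Appendices A and B we therefore take $\alpha=L=1$.

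Call a random variable $Z\ge0$ *light* if $\mathbb Ee^Z\le3$. A light variable exceeds $t$ with probability at most $3e^{-t}$. By convexity, an average of light variables with deterministic weights is light, whatever their dependence.

### A.1 From Sample Norms to Population Norms

The first lemma is a vector-valued bound of the optimistic type studied by Srebro et al. (2010). Its proof uses the Gaussian perturbation method of McAllester (2003).

**Lemma 1 (Truncated Second Moments).** *Let $u$ be a feature map with $\|u(x)\|\le1$, and fix $T\subseteq\mathbb N_n$ with $|T|\ge n/2$. There is a light $Z_T$ such that all Hilbert-Schmidt operators $A$ into $\mathcal H_l$ satisfy*

$$P\min\{1,\|Au\|^2\}\le\frac{64}n\Big(\sum_{i\in T}\|Au(x_i)\|^2+\|A\|^2\log^2n+1+Z_T\Big).\tag{3}$$

*Proof.* Suppose first that both spaces have finite dimension. For a vector $v$, let $E_v=\{x:|\langle v,u(x)\rangle|>1\}$ and

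$$\Xi(v)=\tfrac12|T|\,P(E_v)-\#\{i\in T:x_i\in E_v\}.$$

Since $1-e^{-1}\ge1/2$, we have $\mathbb Ee^{\Xi(v)}\le1$. Let $\nu_w$ be the Gaussian law with mean $w$ and covariance $I/(8\log n)$. Then $Z_T=\log(1+\int e^\Xi d\nu_0)$ is light. The variational inequality for relative entropy gives, for all $w$,

$$\int\Xi\,d\nu_w\le\mathrm{KL}(\nu_w\|\nu_0)+Z_T=4\|w\|^2\log n+Z_T.$$

If $|\langle w,u(x)\rangle|>1$, then $x\in E_v$ with $\nu_w$-probability at least $1/2$. If $|\langle w,u(x)\rangle|\le1/2$, this probability is at most $2/n$. Hence

$$\frac n8P(|\langle w,u\rangle|>1)\le\#\{i\in T:|\langle w,u(x_i)\rangle|>\tfrac12\}+4\|w\|^2\log n+2+Z_T.$$

Apply this to $w/\sqrt s$ and integrate over $s\in[1/n,1]$. The omitted interval contributes at most $1/n$ to the truncated second moment, so

$$\frac n8P\min\{1,\langle w,u\rangle^2\}\le4\sum_{i\in T}\langle w,u(x_i)\rangle^2+4\|w\|^2\log^2n+3+Z_T.$$

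Now take $w=A^*\zeta$ with $\zeta$ standard Gaussian, and average over $\zeta$. A standard normal variable $g$ satisfies

$$\mathbb E\min\{1,s^2g^2\}\ge\min\{1,s^2\}\,\mathbb E\min\{1,g^2\}\ge\tfrac12\min\{1,s^2\},$$

because $\mathbb E\min\{1,g^2\}=1-\sqrt{2/(\pi e)}$. This proves (3).

In general, exhaust both spaces by increasing finite-dimensional subspaces. At each stage, take the least $Z_T\ge0$ for which (3) holds for all operators between these subspaces. These variables are light and increasing, so their limit is light. Inequality (3) extends to all $A$ by continuity. ∎

### A.2 Deleting Observations

Fix $\theta$ and $\lambda\ge1/n$. Put $u=\phi_\theta/\sqrt{n\lambda}$, $u_i=u(x_i)$ and $\psi_i=\psi(y_i)$, so that $\|u\|\le1$. For $T\subseteq\mathbb N_n$, define

$$M_T=I+\sum_{i\in T}u_i\otimes u_i,\qquad U_T=\Big(\sum_{i\in T}\psi_i\otimes u_i\Big)M_T^{-1},\qquad f_T=U_Tu.$$

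Then $f_{\mathbb N_n}=f_{\theta,\lambda}$. For $i\in T$, let

$$e_i^T=\psi_i-f_T(x_i),\qquad h_i^T=\langle u_i,M_{T\setminus i}^{-1}u_i\rangle\in[0,1].$$

The definition of $U_T$ gives $U_T=\sum_{i\in T}e_i^T\otimes u_i$. Expanding $\|\psi_i\|^2=\|e_i^T+f_T(x_i)\|^2$ therefore yields

$$\sum_{i\in T}\|e_i^T\|^2+\sum_{i\in T}\|f_T(x_i)\|^2+2\|U_T\|^2=\sum_{i\in T}\|\psi_i\|^2\le|T|.\tag{4}$$

For $T'\subseteq T$, subtracting the equations that define $U_T$ and $U_{T'}$ gives

$$(U_T-U_{T'})M_{T'}=\sum_{i\in T\setminus T'}e_i^T\otimes u_i.\tag{5}$$

With $T'=T\setminus i$ we obtain the classical leave-one-out identity, used for CMEs by Singh (2020) and Pogodin et al. (2022):

$$f_T(x_i)-f_{T\setminus i}(x_i)=h_i^Te_i^T,\qquad\psi_i-f_{T\setminus i}(x_i)=(1+h_i^T)e_i^T.\tag{6}$$

Let $\pi$ be a uniformly random permutation of $\mathbb N_n$, and let $\mathbb A$ denote the average over $\pi$ with the sample held fixed. Set $T_b=\mathbb N_n\setminus\{\pi(1),\dots,\pi(b)\}$ and $f_b=f_{T_b}$. Define

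$$\mathcal E(T,T')=\|U_T-U_{T'}\|^2+\sum_{i\in T'}\|f_T(x_i)-f_{T'}(x_i)\|^2.$$

Liang and Barber (2023) observed that the effect of $b$ random observations on ridge regression grows like $\sqrt b$. We need a version that holds for every sample, with constants independent of $\lambda\ge1/n$.

**Lemma 2 (Random Deletions).** *For every sample and all $0\le a<b\le n/2$, we have $\mathbb A\,\mathcal E(T_a,T_b)\le b$. If $a\ge1$, then also*

$$\mathbb A\,\|f_a(x_{\pi(1)})-f_b(x_{\pi(1)})\|^2\le24b/n.$$

*Proof.* Obtain $T'$ from a fixed $T$ by deleting $s$ random elements. Let $p_1=s/|T|$ and $p_2\le p_1$ be the probabilities that a given element and a given pair are deleted. We have

$$\mathcal E(T,T')=\operatorname{trace}\big((U_T-U_{T'})M_{T'}(U_T-U_{T'})^*\big).$$

Since $M_{T'}\succeq I$, this is at most the squared norm of (5). Its average is thus at most

$$(p_1-p_2)\sum_{i\in T}\|e_i^T\otimes u_i\|^2+p_2\|U_T\|^2\le p_1|T|=s,\tag{7}$$

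by (4). This proves the first claim.

For the second, symmetry lets us replace $\pi(1)$ by $i=\pi(a)$. Put $T=T_a\cup\{i\}$ and $T'=T_b\cup\{i\}$. By (6),

$$f_a(x_i)-f_b(x_i)=(1+h_i^{T'})(e_i^{T'}-e_i^T)+(h_i^{T'}-h_i^T)e_i^T.\tag{8}$$

Given $T$, the set $T'$ arises by deleting $b-a$ random elements. Given both sets, $i$ is uniform in $T'$, and $|T'|\ge n/2$. By (7), $\mathbb A\|e_i^{T'}-e_i^T\|^2\le2b/n$. The first term of (8) thus has mean square at most $8b/n$.

For any index set $V$, the Sherman-Morrison formula gives

$$M_{V\setminus j}^{-1}-M_V^{-1}=(1+h_j^V)\,M_V^{-1}(u_j\otimes u_j)M_V^{-1}.$$

These operators are positive, and their sum over $j\in V$ is at most $2M_V^{-1}(M_V-I)M_V^{-1}\preceq2I$. Given $T$ and $i$, each deletion leading from $T_a$ to $T_b$ therefore raises $\langle u_i,M_V^{-1}u_i\rangle$ by at most $4/n$ on average. As $0\le h_i^{T'}-h_i^T\le1$, the conditional mean square of this difference is at most $4b/n$.

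By (4), $\mathbb A\|e_i^T\|^2\le1$, so the second term of (8) has mean square at most $4b/n$. The claim follows from $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$. ∎

### A.3 Comparing Losses

The next lemma connects deletions to the risk. It sums over blocks of doubling size, an idea taken from Bousquet et al. (2020).

**Lemma 3 (Deleted Risk).** *Let $1\le t\le n/4$ and $B=\sqrt{n/t}$. Suppose $\mathcal L$ is $1$-Lipschitz in its second argument and $0\le\mathcal L(y,v)\le\min\{B,1+\|\psi(y)-v\|\}$. With probability at least $1-3e^{-t}$,*

$$\Big|P\mathcal L_{f_{\theta,\lambda}}-\frac1n\sum_{i=1}^n\mathcal L(y_i,f_{\mathbb N_n\setminus i}(x_i))\Big|\le C\log^2n\,\sqrt{t/n}.$$

*Proof.* Put $\delta=\sqrt{t/n}$, so that $B/n=\delta/t$. Define

$$\ell_b=\mathcal L_{f_b},\qquad R_b=\mathbb A\,P\ell_b,\qquad Q_b=\mathbb A\,\ell_b(z_{\pi(1)}).$$

We must bound $|R_0-Q_1|$. Call a quantity *small* if its absolute value is at most $C\delta(1+Z/t)\log n$ for some light $Z$.

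For $t\le b\le n/2$, set $c_b=\delta n/(b\log n)$. For a function $\Delta$ with $|\Delta|\le B$, which may depend on $\pi$ and the sample, put

$$V_b(\Delta)=c_b\,\mathbb A\,\Delta(z_{\pi(1)})^2,\qquad V_b'(\Delta)=\mathbb A\,P\min\{c_b\Delta^2,B\}.$$

*Step 1: second moments.* Let $\Delta=\ell_a-\ell_{a'}$ with $0\le a<a'\le\min\{2b,n/2\}$. Apply Lemma 1 with $T=T_{a'}$ and $A=\sqrt{c_b/B}\,(U_{T_a}-U_{T_{a'}})$. This choice is allowed because (3) holds for all operators at once. Lemma 2 then gives

$$V_b'(\Delta)\le\frac{64}n\Big(2bc_b\log^2n+B(1+\mathbb AZ_{T_{a'}})\Big),$$

which is small. If $a\ge1$, Lemma 2 also gives $V_b(\Delta)\le48bc_b/n$, which is small.

Next let $\Delta=\ell_b$ with $n/4<b\le n/2$, so that $c_b\le4\delta/\log n$. By (6) and (4),

$$\mathbb A\,\ell_1(z_{\pi(1)})^2\le\frac1n\sum_i\big(1+2\|e_i^{\mathbb N_n}\|\big)^2\le9.$$

Lemma 2 then gives $V_b(\ell_b)\le42c_b$. Also $\ell_b^2\le8+2\|f_b\|^2$. Lemma 1 with $T=T_b$ and $A=\sqrt{2c_b/B}\,U_{T_b}$, together with (4), gives

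$$V_b'(\ell_b)\le8c_b+\frac{64}n\Big(2nc_b\log^2n+B(1+\mathbb AZ_{T_b})\Big).$$

Both quantities are again small.

*Step 2: held-out blocks.* Let $\chi(s)=\min\{s^2,|s|\}$. We have $e^{s-\chi(s)}\le1+s+\chi(s)$ for all real $s$. For $|s|\le1$ this follows from $e^s\le1+s+s^2$. For $|s|>1$, the left side is at most $1$ and the right side is at least $1$. Every bounded random variable $X$ therefore satisfies

$$\mathbb E\exp\big(X-\mathbb EX-\chi(X)-\mathbb E\chi(X)\big)\le1.$$

Take $\Delta=\ell_b$, or $\Delta=\ell_b-\ell_{2b}$ with $2b\le n/2$. For fixed $\pi$, the function $\Delta$ is independent of $z_{\pi(1)},\dots,z_{\pi(b)}$. Hence both variables

$$X^\pm=\sum_{j=1}^b\Big[\pm c_b\big(\Delta(z_{\pi(j)})-P\Delta\big)-\chi\big(c_b\Delta(z_{\pi(j)})\big)-P\chi(c_b\Delta)\Big]$$

satisfy $\mathbb Ee^{X^\pm}\le1$. By Jensen's inequality, $Z=\max\{0,\mathbb AX^+,\mathbb AX^-\}$ is light.

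All $b$ summands have the same average over $\pi$, and $\chi(c_b\Delta)/c_b\le\min\{c_b\Delta^2,B\}$. Dividing by $bc_b$, we obtain

$$\big|\mathbb A\,\Delta(z_{\pi(1)})-\mathbb A\,P\Delta\big|\le V_b(\Delta)+V_b'(\Delta)+\frac{Z\,\delta\log n}t.\tag{9}$$

*Step 3: summation.* Let $b_j=2^j\lceil t\rceil$, and choose $J\ge0$ with $n/4<b_J\le n/2$. Then

$$\begin{aligned}R_0-Q_1={}&(R_0-R_{b_0})-(Q_1-Q_{b_0})+(R_{b_J}-Q_{b_J})\\&+\sum_{j<J}\big[(R_{b_j}-R_{b_{j+1}})-(Q_{b_j}-Q_{b_{j+1}})\big].\end{aligned}$$

By (9) and Step 1, the third term and each summand are small.

For the first two terms, use $|\Delta|\le1/c_{b_0}+\min\{c_{b_0}\Delta^2,B\}$. Since $b_0\le2t$, we have $1/c_{b_0}\le2\delta\log n$. Step 1, applied to $\ell_0-\ell_{b_0}$ and to $\ell_1-\ell_{b_0}$, shows that these terms are small too. The second vanishes if $b_0=1$.

There are at most $C\log n$ terms. Averaging their light variables gives $|R_0-Q_1|\le C\delta(1+Z/t)\log^2n$ for one light $Z$, and $Z\le t$ with probability at least $1-3e^{-t}$. ∎

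**Proof of Theorem 1.** Write $e_i$ and $h_i$ for the quantities of the full sample, and put $f=f_{\theta,\lambda}$. Let $Q_{\mathcal L}$ be the average of deleted losses in Lemma 3. By (6),

$$|Q_{\mathcal L}-P_n\mathcal L_f|\le\frac1n\sum_ih_i\|e_i\|.$$

Since $\min\{B,s\}\ge s-s^2/(4B)$, equations (6) and (4) also give

$$\begin{aligned}Q_{\mathcal D_B}-P_n(\mathcal D_B)_f&\ge\frac1n\sum_i\Big[(1+h_i)\|e_i\|-\frac{(1+h_i)^2\|e_i\|^2}{4B}-\|e_i\|\Big]\\&\ge\frac1n\sum_ih_i\|e_i\|-\frac1B.\end{aligned}$$

Both $\mathcal L$ and $\mathcal D_B$ satisfy the assumptions of Lemma 3. Apply that lemma to each, combine the two displays, and use $1/B=\sqrt{t/n}$. ∎

## B Learning Theoretic Bounds

### B.1 Rademacher Complexity of Distances

We use the scalar contraction inequality in the form of Meir and Zhang (2003). If $|g_i(w)-g_i(w')|\le|g_i'(w)-g_i'(w')|$ for all $i,w,w'$, then for any function $c$,

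$$\mathbb E\sup_w\Big[c(w)+\sum_i\sigma_ig_i(w)\Big]\le\mathbb E\sup_w\Big[c(w)+\sum_i\sigma_ig_i'(w)\Big].$$

**Proof of Theorem 2.** Contraction removes the truncation at $B$. Let $\zeta$ be the centered Gaussian process on $\mathcal H_l$ with covariance $\langle\cdot,\cdot\rangle$. It satisfies the standard identity $\mathbb E|\zeta(v)|=\sqrt{2/\pi}\,\|v\|$.

Let $(v_j)$ be an orthonormal basis of the span of the $\phi_i$. For $\|W\|\le\rho$, put $w_\zeta=\sum_j\zeta(Wv_j)v_j$. Then $\mathbb E\|w_\zeta\|^2\le\rho^2$, and $\zeta(W\phi_i)=\langle w_\zeta,\phi_i\rangle$ almost surely. For every $\mu>0$ and every choice of signs,

$$\sqrt{\frac2\pi}\sum_i\sigma_i\|a_i-W\phi_i\|\le\mu\rho^2+\mathbb E_\zeta\sup_w\Big[\sum_i\sigma_i|\zeta(a_i)-\langle w,\phi_i\rangle|-\mu\|w\|^2\Big].$$

The right side does not depend on $W$. Average over the signs and apply contraction with $\zeta$ fixed. The result is at most

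$$\mu\rho^2+\frac1{4\mu}\,\mathbb E\Big\|\sum_i\sigma_i\phi_i\Big\|^2\le\mu\rho^2+\frac n{4\mu}.$$

For $\mu=\sqrt n/(2\rho)$ this equals $\rho\sqrt n$. ∎

### B.2 Expected Risk Bounds

**Lemma 4 (Uniform Deviations of Distances).** *Fix a feature map with $\|\phi\|\le1$, a map $a:\mathcal Y\to\mathcal H_l$, and numbers $B>0$ and $v,t\ge1$. Put $d_W(x,y)=\min\{B,\|a(y)-W\phi(x)\|\}$. With probability at least $1-2ne^{-t}$, every $W$ with $\|W\|\le n$, $Pd_W^2\le v$ and $P_nd_W^2\le v$ satisfies*

$$(P-P_n)d_W\le\sqrt{2\pi}\,\frac{\|W\|}{\sqrt n}+12\sqrt{\frac{vt}n}.$$

*Proof.* Fix $\rho\in\mathbb N_n$. Let $E_\rho$ be the event that some $W$ with $\|W\|\le\rho$ meets both moment conditions and has

$$(P-P_n)d_W>\sqrt{2\pi}\,\rho/\sqrt n+9\sqrt{vt/n}.$$

Let $P_n'$ be the empirical law of an independent sample $z_1',\dots,z_n'$. Given such a $W$, the inequalities of Markov and Chebyshev show that $P_n'd_W^2\le4v$ and $P_n'd_W\ge Pd_W-2\sqrt{v/n}$ both hold with probability at least $1/2$. Thus

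$$\Pr(E_\rho)\le2\Pr\Big(\sup_{W\in\mathcal W}(P_n'-P_n)d_W>\sqrt{2\pi}\,\rho/\sqrt n+7\sqrt{vt/n}\Big),$$

where $\mathcal W=\{W:\|W\|\le\rho,\ (P_n+P_n')d_W^2\le5v\}$.

This set is unchanged by swapping any $z_i$ with $z_i'$. The supremum therefore has the same law as

$$F(\sigma)=\sup_{W\in\mathcal W}\frac1n\sum_i\sigma_i\big(d_W(z_i')-d_W(z_i)\big).$$

Condition on both samples and suppose $\mathcal W$ is nonempty. Theorem 2, applied to each sample, gives $\mathbb E_\sigma F\le\sqrt{2\pi}\,\rho/\sqrt n$. The function $F$ is convex and $\sqrt{5v/n}$-Lipschitz in the Euclidean norm.

A convex $H$-Lipschitz function of independent signs exceeds its mean by $s$ with probability at most $\exp(-s^2/(8H^2))$ (Boucheron et al., 2013, Theorem 6.10, rescaled to $[-1,1]$). Hence $\Pr(E_\rho)\le2e^{-49t/40}\le2e^{-t}$.

Take a union bound over $\rho$. Rounding $\|W\|$ up to a positive integer costs at most $\sqrt{2\pi/n}\le3\sqrt{vt/n}$. ∎

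**Proof of Theorem 3.** Let $f=f_{\theta,\lambda}$ and $B=\sqrt{n/t}$. By (4), $P_n(\mathcal D_B)_f^2\le1$ and $r^2=\|U_{\mathbb N_n}\|^2/(n\lambda)\le n$. Lemma 1 with $A=U_{\mathbb N_n}/B$, together with (4), gives

$$P(\mathcal D_B)_f^2\le2+2P\min\{B^2,\|f\|^2\}\le2+128\Big(\log^2n+\frac{1+Z_{\mathbb N_n}}t\Big).$$

With probability at least $1-3e^{-t}$, this is at most $v:=386\log^2n$. Lemma 4 with $a=\psi$ then gives

$$\Gamma_{\mathcal D_B}(f)\le\sqrt{2\pi}\,r/\sqrt n+C\log n\,\sqrt{t/n}.$$

Insert this into Theorem 1. The total failure probability is at most $(2n+9)e^{-t}\le4ne^{-t}$. ∎

### B.3 Expected Risk Bounds for Learned Hyperparameters

**Proof of Theorem 4.** Put $t=6\log(n\mathcal N_n/\beta)$. If $t>n/4$, the claim follows from $|\Gamma_{\mathcal L}|\le1$ for a suitable $C$. Assume therefore that $t\le n/4$. In Steps 1 to 3, we also assume that $P$ is supported on at most $n^2$ points.

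*Step 1: a finite collection of events.* Choose a cover $\Theta_0$ for the inputs in the support. The embedding on the support and its complexity depend only on kernel values there. We may thus take $\phi_\theta(x)$ to be the column indexed by $x$ of the square root of the Gram matrix of the support. All these features lie in one Euclidean space.

Positive semidefinite matrices satisfy $\|A^{1/2}-A'^{1/2}\|_{\rm op}\le\|A-A'\|_{\rm op}^{1/2}$ (Bhatia, 1997, Theorem X.1.1). If $\theta'\in\Theta_0$ represents $\theta$, it follows that

$$\|\phi_\theta(x)-\phi_{\theta'}(x)\|\le(n^2\cdot n^{-5})^{1/2}=n^{-3/2}.\tag{10}$$

For each $\theta'\in\Theta_0$, apply Theorem 3 to the $n^3$ values of $\lambda$ with $1/(n\lambda)\in\{j/n^3:1\le j\le n^3\}$. Apply also Lemma 4 with $a=0$ and $B=v=1$. All the conclusions hold outside an event of probability at most

$$\mathcal N_n(4n^4+2n)e^{-t}\le5\beta/n^2\le\beta/4.$$

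We work on the event where they hold. By (10), for every $\theta\in\Theta$ and every $W$ with $\|W\|\le\sqrt n$,

$$(P-P_n)\min\{1,\|W\phi_\theta\|\}\le\sqrt{2\pi}\,\|W\|/\sqrt n+C\varepsilon_n.\tag{11}$$

*Step 2: the range $\lambda\ge1/n$.* Round $\kappa=1/(n\lambda)$ up to a grid value $\kappa'$, and let $\theta'$ represent $\theta$. Write $f,r$ and $f',r'$ for the two embeddings and their complexities.

On the support, the kernels $\kappa k_\theta$ and $\kappa'k_{\theta'}$ are bounded by $1$ and differ by at most $2n^{-3}$. Put $\Omega=(I+\kappa K_\theta)^{-1}$, and define $\Omega'$ likewise. The resolvent identity gives $\|\Omega-\Omega'\|_{\rm op}\le2n^{-2}$. Moreover,

$$f(x)=\Psi\,\Omega\,\big(\kappa k_\theta(x_i,x)\big)_{i=1}^n,\qquad r^2=\kappa\operatorname{trace}\big(G(\Omega-\Omega^2)\big).$$

Since $\|\Psi\|_{\rm op}^2\le\operatorname{trace}G\le n$, we obtain

$$\|f(x)-f'(x)\|\le4/n,\qquad|r^2-r'^2|\le n^{-2}+6/n\le1.$$

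Thus the two gaps differ by at most $8/n$, and $r'\le r+1$. Theorem 3 for $f'$ gives

$$|\Gamma_{\mathcal L}(f_{\theta,\lambda})|\le\sqrt{2\pi}\,r(\theta,\lambda)/\sqrt n+C\varepsilon_n\qquad(\lambda\ge1/n).\tag{12}$$

*Step 3: the range $0\le\lambda<1/n$.* Put $W=W_{\theta,\lambda}$ and $r=\|W\|$. If $r>\sqrt n$, there is nothing to prove. Otherwise define

$$\Sigma=P_n(\phi_\theta\otimes\phi_\theta),\qquad S=(\Sigma+\lambda I)(\Sigma+I/n)^{-1},$$

and let $W_1=WS$ and $W_2=W(I-S)$. The normal equation $W(\Sigma+\lambda I)=P_n(\psi\otimes\phi_\theta)$ holds also at $\lambda=0$. It shows that $W_1=W_{\theta,1/n}$.

Since $0\preceq S\preceq I$, we can define nonnegative numbers by

$$\rho_1=\|W_1\|,\qquad\rho_2=\|W_2\|,\qquad\rho_3^2=\operatorname{trace}\big(WS(I-S)W^*\big).$$

They satisfy $\rho_1^2+\rho_2^2+2\rho_3^2=r^2$. The operators $S$ and $\Sigma$ commute, and comparing eigenvalues gives $(I-S)\Sigma\preceq S/n$. Hence

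$$P_n\|W_2\phi_\theta\|^2=\operatorname{trace}\big(W(I-S)^2\Sigma W^*\big)\le\rho_3^2/n.$$

The losses of $W\phi_\theta$ and $W_1\phi_\theta$ differ pointwise by at most $g:=\min\{1,\|W_2\phi_\theta\|\}$. Using (11) and (12),

$$\begin{aligned}|\Gamma_{\mathcal L}(f_{\theta,\lambda})|&\le|\Gamma_{\mathcal L}(f_{\theta,1/n})|+(P-P_n)g+2P_ng\\&\le\frac{\sqrt{2\pi}\,\rho_1+\sqrt{2\pi}\,\rho_2+2\rho_3}{\sqrt n}+C\varepsilon_n.\end{aligned}$$

By the Cauchy-Schwarz inequality, the numerator is at most $\sqrt{4\pi+2}\;r\le4r$. This proves the theorem for supports of size at most $n^2$, with failure probability $\beta/4$ and some universal constant $C_0$.

*Step 4: arbitrary distributions.* We use an auxiliary sample of size $n^2$, following Devroye (1982). Extend the training sample to iid observations $z_1,\dots,z_{n^2}$, with empirical law $\bar P$. Let $E$ be the event that the theorem fails with constant $C_0+3$. Let $\bar E$ be the event that it fails with constant $C_0$ when the risk is computed under $\bar P$.

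Given a training sample in $E$, fix violating hyperparameters. By Chebyshev's inequality, with probability at least $3/4$, their mean loss on the other $n^2-n$ observations is within $2/n$ of their risk. That mean differs from the risk under $\bar P$ by at most $1/n$. As $1/n\le\varepsilon_n$, we have $\Pr(E)\le\frac43\Pr(\bar E)$.

By exchangeability, $\Pr(\bar E)$ is unchanged if the training sample consists of $n$ uniformly chosen distinct indices from $\mathbb N_{n^2}$. This is the law of $n$ iid uniform indices conditioned on being distinct, an event of probability at least $1-\binom n2/n^2\ge1/2$. Given the extended sample, iid indices produce an iid sample from $\bar P$, to which Steps 1 to 3 apply. Therefore $\Pr(\bar E)\le\beta/2$, and $\Pr(E)\le\beta$. ∎

## C Constructions for the Lower Bounds

We first record a binomial estimate. Suppose $P$ is uniform on $N$ points, where $2\le N\le n$. Each coordinate $\xi$ of $P-P_n$ has variance $s^2=(N-1)/(nN^2)$. The binomial fourth moment formula gives $\mathbb E\xi^4\le3s^4+s^2/n^2\le5s^4$. Hölder's inequality then yields

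$$\mathbb E|\xi|\ge s/\sqrt5,\qquad\text{where}\quad Ns\ge\sqrt{N/(2n)}.\tag{13}$$

**Proof of Theorem 5(a).** We encode sign patterns by separated vectors, as in Feldman (2016). Let $(X,Y)$ be uniform on $\mathbb N_d\times\mathbb N_m$, with Kronecker delta kernels on both factors. Let $\mathcal V$ be a maximal $1/4$-separated subset of $\{\pm m^{-1/2}\}^m$. For $v\in\mathcal V$, define

$$\mathcal L(y,v)=\tfrac18(1+\sqrt m\,v_y)\in\{0,\tfrac14\}.$$

For each $y$, this function is $1$-Lipschitz on $\mathcal V$. Extend it to $\mathbb R^m$ by $v\mapsto\min_{v'\in\mathcal V}\{\mathcal L(y,v')+\|v-v'\|\}$ and truncate at $1/4$. The result is $1$-regular.

Let $\xi_x\in\mathbb R^m$ have entries $(P-P_n)\{(x,y)\}$, and take $\operatorname{sign}0=1$. By maximality, some $v_x\in\mathcal V$ is within $1/4$ of $\operatorname{sign}(\xi_x)/\sqrt m$. The matrix $W$ with columns $v_x$ has norm $\sqrt d$. Since the entries of $P-P_n$ sum to zero,

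$$\Gamma_{\mathcal L}(W\phi)=\frac{\sqrt m}8\sum_x\langle\xi_x,v_x\rangle\ge\frac18\sum_x\Big(\|\xi_x\|_1-\frac{\sqrt m}4\|\xi_x\|_2\Big).$$

Apply (13) with $N=dm$, together with $\mathbb E\|\xi_x\|_2\le s\sqrt m$. The expected gap is at least

$$\frac18\Big(\frac1{\sqrt5}-\frac14\Big)\sqrt{\frac{dm}{2n}}\ge\frac1{60}\sqrt{\frac{dm}n}.\qquad∎$$

**Proof of Theorem 5(b).** Let $Y\equiv1$ and $\mathcal L(y,v)=1-[v_y]_0^1$. Let $X$ be uniform on $M\ge n^2/\eta$ points, with the Kronecker delta kernel. With probability at least $1-\eta$, the training inputs are distinct, so $K=I$.

Put $a=1/(1+n\lambda)$. The embedding equals $a\psi(1)$ at the training inputs and vanishes elsewhere. Hence $r=a\sqrt n$, the training loss is $1-a$, and the risk is $1-an/M$. The gap is $a(1-n/M)\ge(1-\eta)a$. ∎

**Proof of Theorem 5(c).** Keep the target and loss of part (b), and let $X$ be uniform on $\mathbb N_d$. For $\theta\in\{0,1\}^d$, let $k_\theta(x,x')=\theta_x\theta_{x'}$.

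Set $\hat\theta_x=1$ exactly when the empirical frequency of $x$ is at least $1/d$. Some training input has this property. Therefore $f_{\hat\theta,0}(x)=\hat\theta_x\psi(1)$ and $r(\hat\theta,0)=1$. The gap equals $\frac12\|P_n-P\|_1$. By (13), its expectation is at least $\sqrt{d/(40n)}\ge\frac17\sqrt{d/n}$. ∎
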